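# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR PARABOLIC BOUNDARY-CONTROL PROBLEMS WITH CONVEX COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Faggian's necessary and sufficient optimality conditions for finite-horizon linear convex control in separable Hilbert spaces. The assumptions are the original ones: the semigroup is analytic, the control operator is unbounded of order less than 1/2, and the costs are convex, nonnegative and possibly nonsmooth. The state costs are continuous and bounded on bounded sets, and the control cost is proper, lower semicontinuous and coercive. The costate is obtained from one application of the algebraic Hahn–Banach theorem. No approximation, compactness, subdifferential calculus or measurable selection is needed.

AMS Subject Classifications: 49K20, 49K27, 49N15.

## 1. Introduction

This paper concerns optimality conditions for a class of control problems that includes the Neumann boundary control of the heat equation. The state $y$ and the control $u$ take values in separable Hilbert spaces $H$ and $U$, and are linked by

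$$y'(s)=Ay(s)+Bu(s),\quad s\in[t,T],\qquad y(t)=x. \tag{1}$$

Here $A$ generates an analytic semigroup, and $(-A)^{-\gamma}B$ is bounded for some $\gamma\in[0,1/2)$. The cost of a control $u\in L^2(t,T;U)$ is

$$J(u)=\int_t^T\big[g(y(s))+h(u(s))\big]\,ds+\phi_0(y(T)). \tag{2}$$

The three cost functions are convex and nonnegative. The functions $g$ and $\phi_0$ are continuous and bounded on bounded sets, whereas $h$ may take the value $+\infty$. Section 3 lists the assumptions in full.

Under these assumptions Faggian [4, Theorem 6.9] proved that a solution $(u^*,y^*)$ of (1) minimizes (2) exactly when there are an integrable function $q$ and a mild solution $p$ of $p'=-A^*p-q$ with

$$q(s)\in\partial g(y^*(s)),\quad -B^*p(s)\in\partial h(u^*(s))\quad\text{a.e.},\qquad p(T)\in\partial\phi_0(y^*(T)).$$

We reprove this as Theorem 5.3. The costate $p(s)$ belongs to $D(B^*)$ for every $s<T$, which is what is established in [4]. The definition of extremality printed there also includes $s=T$, and Remark 5.4 shows that this endpoint has to be left out.

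The difficulty is to find $q$. It must be a measurable selection of $\partial g(y^*)$, and it must be chosen, together with $p(T)$, so that the inclusion for $h$ holds. Our argument is as follows. Add a bounded function $z$ to the trajectory before evaluating the cost, and let $V(z)$ be the resulting change in the optimal value. The function $V$ is finite and convex, so it has a linear minorant. Using $u^*$ as a competitor bounds this minorant by an $L^1$ norm, so it is the scalar product with some function $q$. The three inclusions then follow by changing $y^*$ or $u^*$ to a constant on a measurable set.

Two other routes to the theorem are available. The first, taken in [4], builds on the regularization technique of Barbu and Precupanu [1, Chapter 4], who have a related result under different assumptions. One approximates $B$, $g$, $h$ and $\phi_0$, solves a sequence of penalized problems, proves uniform estimates and convergence of the optimal pairs, and identifies weak limits of the costates. These steps occupy Proposition 2.1 and Lemmas 5.1, 5.3, 5.5 and 6.13 of [4], and none of them has a counterpart here. The later infinite-horizon versions [5, 6] assume that $g$ is differentiable, in which case $q=g'(y^*)$ and the difficulty does not arise.

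The second route is general convex duality. One applies the Fenchel–Rockafellar theorem, or the sum and chain rules, and then a theorem describing the subdifferential of an integral functional. Since the growth of $g$ is unrestricted, this is naturally done on a space of bounded or continuous functions, and one must show that the resulting functional has a density with values in $\partial g(y^*)$. For results of this kind see Rockafellar [11], Ioffe and Levin [7], and Clarke [2, Section 2.7]. A recent treatment [3, Theorem 2.1] uses the vector Radon–Nikodym theorem and measurable selection. Our proof is closest to this second route, but invokes neither the calculus rules nor a representation theorem for subdifferentials. Their work is done by Lemma 2.2 and Proposition 4.1, which are proved in a few lines each.

The ideas we combine are classical. Obtaining multipliers from a perturbed optimal value is the method of Rockafellar [10, 12]. Representing a Hahn–Banach functional by means of an $L^1$ bound is the device behind Strassen's theorem [13]. The duality identity of Proposition 5.1 and the variations on measurable sets are standard, and both occur in [4]. Our contribution is to show that these ingredients alone give the whole theorem.

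Section 2 fixes the notation and contains two preliminary facts. Section 3 states the problem, Section 4 constructs $q$, and Section 5 proves the maximum principle.

## 2. Notation and preliminary results

All spaces are real, and $0\le t\le T<\infty$ are fixed. Measurable functions are always taken to be Borel.

- For a Hilbert space $X$ and $\varphi:X\to(-\infty,+\infty]$, we put $D(\varphi)=\{\varphi<+\infty\}$. We write $r\in\partial\varphi(w)$ if $w\in D(\varphi)$ and $\varphi(a)-\varphi(w)\ge\langle r,a-w\rangle$ for all $a\in D(\varphi)$.

- The measure $\mu$ is Lebesgue measure on $[t,T]$ plus a unit mass at $T$. The Hilbert space $L^2_\mu:=L^2([t,T],\mu;H)$ has the scalar product
$$(q,z)_\mu=\int_t^T\langle q(s),z(s)\rangle\,ds+\langle q(T),z(T)\rangle .$$
The abbreviation "a.e." always refers to Lebesgue measure.

- $Z$ is the vector space of bounded Borel functions $[t,T]\to H$. Its image in $L^2_\mu$ is dense.

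We use the Hahn–Banach theorem in its algebraic form.

**Theorem 2.1** (Hahn–Banach). *If $V$ is a real-valued convex function on a real vector space and $V(0)=0$, there is a linear functional $\ell$ with $\ell\le V$.*

This is [9, Theorem III.5], applied to the zero functional on the subspace $\{0\}$. It involves no topology, and makes no claim that $\ell$ is continuous.

**Lemma 2.2.** *Let $X$ be a separable Hilbert space and $\varphi:X\to(-\infty,+\infty]$. Let $w,r\in L^2(t,T;X)$, with $\varphi(w(\cdot))\in L^1(t,T)$. Suppose that*

$$\int_E\big[\varphi(a)-\varphi(w(s))-\langle r(s),a-w(s)\rangle\big]\,ds\ge0 \tag{3}$$

*for all $a\in D(\varphi)$ and all Borel sets $E\subset[t,T)$. Then $r(s)\in\partial\varphi(w(s))$ a.e.*

**Proof.** The graph $\{(a,\varphi(a)):a\in D(\varphi)\}$ is a subset of the separable metric space $X\times\mathbb R$, so it has a countable dense subset $\{(a_n,\varphi(a_n))\}$. Outside a single null set, $\varphi(w(s))$ is finite and the integrand in (3) is nonnegative for every $a_n$. For such $s$ the integrand is a continuous function of the pair $(a,\varphi(a))$. It is therefore nonnegative for all $a\in D(\varphi)$. □

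## 3. Setting of the problem

Let $H$ and $U$ be separable Hilbert spaces, and fix $x\in H$. The following assumptions are those of [4], and hold throughout.

- **(H0)** $A$ generates an analytic semigroup $\{e^{sA}\}_{s\ge0}$ on $H$, and $B$ is a linear, possibly unbounded, operator from $U$ to $H$.
- **(H1)** $S:=(-A)^{-\gamma}B\in L(U,H)$ for some $\gamma\in[0,1/2)$.
- **(H2)** $g,\phi_0:H\to[0,+\infty)$ are convex, continuous, and bounded on bounded sets.
- **(H3)** $h:U\to[0,+\infty]$ is convex, lower semicontinuous and not identically $+\infty$, and $h(u)\ge c_1|u|^2+c_2$ for some $c_1>0$ and $c_2\in\mathbb R$.

Assumption (H1) presupposes that the fractional powers are defined. If necessary, one replaces $-A$ by $\lambda-A$ inside these powers, which changes nothing below. We use their standard properties (see [8, Section 2.6]). The operator $(-A)^\gamma$ is closed, with adjoint $(-A^*)^\gamma$. For $s>0$ the operator $(-A)^\gamma e^{sA}$ is bounded, depends continuously on $s$, and has adjoint $(-A^*)^\gamma e^{sA^*}$. Moreover, for some constant $M$,

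$$\|(-A)^\gamma e^{sA}\|=\|(-A^*)^\gamma e^{sA^*}\|\le k(s):=Ms^{-\gamma},\qquad 0<s\le T. \tag{4}$$

Since $\gamma<1/2$, we have $k\in L^2(0,T)$. As in [4], the operator $B$ enters through the relations

$$e^{sA}B=(-A)^\gamma e^{sA}S,\qquad B^*=S^*(-A^*)^\gamma\ \text{ on }D((-A^*)^\gamma)\subset D(B^*). \tag{5}$$

The trajectory of a control $u\in L^2(t,T;U)$ is

$$y_u(s)=e^{(s-t)A}x+\int_t^s e^{(s-\sigma)A}Bu(\sigma)\,d\sigma,\qquad s\in[t,T]. \tag{6}$$

If $u$ is extended by zero, the integral equals $\int_0^Te^{rA}Bu(s-r)\,dr$. It is continuous in $s$, by (4), the Cauchy–Schwarz inequality and the continuity of translations in $L^2$. Hence $u\mapsto y_u$ is an affine map into $Z$.

We write $J(u)=G(y_u)+K(u)$, where

$$G(y)=\int_t^Tg(y(s))\,ds+\phi_0(y(T)),\qquad K(u)=\int_t^Th(u(s))\,ds .$$

Both functionals are convex and nonnegative, and $G$ is finite on $Z$. The set $\mathcal U=\{u\in L^2(t,T;U):K(u)<\infty\}$ is convex. It is nonempty, because it contains the constant controls with values in $D(h)$. A pair $(u^*,y^*)$ is *optimal* if $y^*=y_{u^*}$ and $u^*$ minimizes $J$ over $L^2(t,T;U)$. In that case $u^*\in\mathcal U$.

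We need one estimate on the costs. Given $y^*\in Z$, let $C$ be an upper bound for $g$ and $\phi_0$ on the closed ball with centre $0$ and radius $1+\sup_s|y^*(s)|$. Then, for $f=g$ and for $f=\phi_0$,

$$f(y^*(s)+b)-f(y^*(s))\le C|b|,\qquad s\in[t,T],\ |b|\le1. \tag{7}$$

Indeed, for $b\ne0$ convexity bounds the left-hand side by $|b|\,[f(y^*(s)+b/|b|)-f(y^*(s))]$, and $f\ge0$.

## 4. The perturbed problem

The next result allows the state and the control to be varied independently.

**Proposition 4.1.** *Assume (H0)–(H3), and let $(u^*,y^*)$ be optimal. There is $q\in L^2_\mu$ such that*

$$G(y)+K(u)\ge G(y^*)+K(u^*)+(q,y-y_u)_\mu\qquad\text{for all }y\in Z,\ u\in\mathcal U. \tag{8}$$

**Proof.** For $z\in Z$ define

$$V(z)=\inf_{u\in\mathcal U}\big\{G(y_u+z)+K(u)\big\}-J(u^*).$$

The expression in braces is finite, nonnegative and jointly convex in $(u,z)$. Hence $V$ is real-valued and convex, and $V(0)=0$ by optimality. Theorem 2.1 gives a linear functional $\ell\le V$ on $Z$.

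Suppose that $\sup_s|z(s)|\le1$. Taking $u=u^*$ in the infimum and using (7), we get

$$\ell(z)\le V(z)\le G(y^*+z)-G(y^*)\le C\int|z|\,d\mu .$$

By scaling and by changing $z$ to $-z$, it follows that

$$|\ell(z)|\le C\int|z|\,d\mu\le C\,(T-t+1)^{1/2}\,\|z\|_{L^2_\mu}\qquad\text{for all }z\in Z.$$

Thus $\ell$ defines a bounded functional on a dense subspace of the Hilbert space $L^2_\mu$. By the Riesz theorem, $\ell=(q,\cdot)_\mu$ for some $q\in L^2_\mu$. Finally, for $y\in Z$ and $u\in\mathcal U$,

$$(q,y-y_u)_\mu\le V(y-y_u)\le G(y)+K(u)-J(u^*),$$

which is (8). □

## 5. The maximum principle

To each $q\in L^2_\mu$ we associate the costate

$$p(s)=e^{(T-s)A^*}q(T)+\int_s^Te^{(\sigma-s)A^*}q(\sigma)\,d\sigma,\qquad s\in[t,T]. \tag{9}$$

In particular $p(T)=q(T)$, so $q$ carries both the source term and the final datum.

**Proposition 5.1.** *Assume (H0) and (H1). Let $q\in L^2_\mu$, and let $p$ be given by (9). Then $p(s)\in D(B^*)$ for all $s\in[t,T)$, $B^*p\in L^2(t,T;U)$, and*

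$$(q,y_u-y_v)_\mu=\int_t^T\langle B^*p(s),u(s)-v(s)\rangle\,ds\qquad\text{for all }u,v\in L^2(t,T;U). \tag{10}$$

**Proof.** For $s<T$ we have $p(s)=\int_{(s,T]}e^{(\sigma-s)A^*}q(\sigma)\,d\mu(\sigma)$. By (4) and the Cauchy–Schwarz inequality,

$$\int_{(s,T]}\big|(-A^*)^\gamma e^{(\sigma-s)A^*}q(\sigma)\big|\,d\mu(\sigma)\le k(T-s)\,|q(T)|+\|k\|_{L^2(0,T)}\|q\|_{L^2(t,T;H)}. \tag{11}$$

The closed operator $(-A^*)^\gamma$ can therefore be taken under the integral. So $p(s)\in D((-A^*)^\gamma)\subset D(B^*)$ and, by (5),

$$B^*p(s)=\int_{(s,T]}\big(e^{(\sigma-s)A}B\big)^*q(\sigma)\,d\mu(\sigma).$$

The right-hand side of (11) is square integrable in $s$. Hence $B^*p\in L^2(t,T;U)$, and the function

$$(s,\sigma)\mapsto\big\langle q(\sigma),\,e^{(\sigma-s)A}B\,(u(s)-v(s))\big\rangle$$

is integrable on $\{t\le s<\sigma\le T\}$ with respect to $ds\,d\mu(\sigma)$. Its two iterated integrals are the two sides of (10), and they agree by Fubini's theorem. □

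**Definition 5.2.** Let $u^*\in L^2(t,T;U)$ and $y^*=y_{u^*}$. The pair $(u^*,y^*)$ is *extremal* if there are $q\in L^1(t,T;H)$ and $p:[t,T]\to H$, with $p(s)\in D(B^*)$ for $s<T$, such that

$$p(s)=e^{(T-s)A^*}p(T)+\int_s^Te^{(\sigma-s)A^*}q(\sigma)\,d\sigma\qquad\text{for all }s\in[t,T], \tag{12}$$

$$p(T)\in\partial\phi_0(y^*(T)),\qquad q(s)\in\partial g(y^*(s))\ \text{ a.e.}, \tag{13}$$

$$-B^*p(s)\in\partial h(u^*(s))\ \text{ a.e.} \tag{14}$$

**Theorem 5.3.** *Under (H0)–(H3), the optimal pairs are exactly the extremal pairs.*

**Proof.** *Sufficiency.* Let $(u^*,y^*)$ be extremal. By (13) and (7), for a.e. $s$ we have $\langle q(s),b\rangle\le C$ whenever $|b|\le1$, that is, $|q(s)|\le C$. Set $q(T):=p(T)$. Then $q\in L^2_\mu$ and $p$ is given by (9), so Proposition 5.1 applies. For $u\in\mathcal U$, integrating the subgradient inequalities (13) and (14) gives

$$G(y^*)\le G(y_u)-(q,y_u-y^*)_\mu,\qquad K(u^*)\le K(u)+\int_t^T\langle B^*p,u-u^*\rangle\,ds .$$

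By (10), the sum of these inequalities is $J(u^*)\le J(u)$. Since $J=+\infty$ outside $\mathcal U$, the pair is optimal.

*Necessity.* Let $(u^*,y^*)$ be optimal. Take $q$ from Proposition 4.1 and define $p$ by (9). Then $q\in L^1(t,T;H)$, (12) holds, and $p(s)\in D(B^*)$ for $s<T$ by Proposition 5.1.

Choosing $u=u^*$ in (8), we obtain

$$G(y)-G(y^*)\ge(q,y-y^*)_\mu\qquad\text{for all }y\in Z. \tag{15}$$

Choosing instead $y=y^*$, and using (10), we obtain

$$K(u)-K(u^*)\ge\int_t^T\langle-B^*p,u-u^*\rangle\,ds\qquad\text{for all }u\in\mathcal U. \tag{16}$$

Let $E\subset[t,T)$ be a Borel set. We make three substitutions.

- In (15), let $y$ equal $a\in H$ at $T$ and $y^*$ elsewhere. This gives $\phi_0(a)-\phi_0(y^*(T))\ge\langle q(T),a-y^*(T)\rangle$, so $p(T)=q(T)\in\partial\phi_0(y^*(T))$.
- In (15), let $y$ equal $a\in H$ on $E$ and $y^*$ elsewhere. This gives (3) for $(\varphi,w,r)=(g,y^*,q)$, so $q(s)\in\partial g(y^*(s))$ a.e. by Lemma 2.2.
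- In (16), let $u$ equal $a\in D(h)$ on $E$ and $u^*$ elsewhere. Then $u\in\mathcal U$, and we get (3) for $(\varphi,w,r)=(h,u^*,-B^*p)$. Lemma 2.2 yields (14).

Hence $(u^*,y^*)$ is extremal. □

**Remark 5.4.** Definition 6.8 of [4] describes the costate as a map $[t,T]\to D(B^*)$, while Proposition 6.6 and Remark 6.7 there give values in $D(B^*)$ on $[t,T)$. Definition 5.2 follows the latter, because the theorem would be false with the endpoint included.

To see this, let $t<T$, $H=U=\ell^2$, $(Ay)_n=-n^4y_n$ and $(Bu)_n=nu_n$ for $n\ge1$. Then (H0) and (H1) hold with $\gamma=1/4$ and $S=I$, and the vector $\xi=(1/n)_{n\ge1}$ is not in $D(B^*)$. Put

$$p(s)=e^{(T-s)A^*}\xi,\qquad u^*=-B^*p,\qquad y^*=y_{u^*},$$

where $u^*\in L^2(t,T;U)$ by Proposition 5.1. The costs

$$g=0,\qquad h(u)=\tfrac12|u|^2,\qquad\phi_0(y)=\exp\langle\xi,y-y^*(T)\rangle$$

satisfy (H2) and (H3). Conditions (12)–(14) hold with $q=0$ a.e., so $(u^*,y^*)$ is optimal. But $\partial\phi_0(y^*(T))=\{\xi\}$, so no costate of this pair has its final value in $D(B^*)$.

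**Remark 5.5.** The quadratic lower bound in (H3) was not used, and the lower semicontinuity of $h$ served only to make $h$ a Borel function. Theorem 5.3 therefore holds under (H0)–(H2) for every convex Borel function $h:U\to[0,+\infty]$ that is not identically $+\infty$. In that generality an optimal pair need not exist.
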